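# A Short Proof of the Cube-root Bound on the Adaptivity Gap of Influence Maximization under Full-adoption Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence maximization asks for $k$ seed nodes whose random cascade reaches as many nodes of a network as possible. The adaptivity gap is the largest factor gained by choosing the seeds one at a time and observing their cascades. For the independent cascade model with full-adoption feedback, D'Angelo, Poddar, and Vinci bounded this gap by $\lceil n^{1/3}\rceil$ on graphs with $n$ nodes. We give a short, self-contained proof of their theorem for every $n$. It consists of one counting inequality, applied at the first and at the last step of the non-adaptive greedy algorithm, and it also yields the bound $1+(n/4)^{1/3}$. Separately, we shorten the proof of the recent $O(\log n/\log\log n)$ bound of de Azevedo and Hennebelle.

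## 1 Introduction

An instance of Influence Maximization (IM) consists of a network, a random process that spreads influence along its edges, and a budget $k$. The goal is to start the process from $k$ nodes, the *seeds*, so that it reaches many nodes in expectation. We work in the Independent Cascade (IC) model [7], in which the edges transmit influence independently of one another.

In the adaptive version of the problem, due to Golovin and Krause [6], each seed may depend on what the earlier ones have achieved. Under *full-adoption* feedback, the whole cascade of a seed is revealed before the next choice. The value of this information is measured by the *adaptivity gap*, the worst-case ratio between the adaptive and the non-adaptive optimum. The main theorem of D'Angelo, Poddar, and Vinci [4] states that the gap is at most $\lceil n^{1/3}\rceil$ on all graphs with $n$ nodes.

In this paper, we derive that theorem from a single inequality. If a set $S$ has expected spread $\sigma(S)$, and no additional seed increases it by more than $\delta$, then every adaptive policy with $k$ seeds has expected spread at most
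$$\sigma(S)+(\sigma(S)-|S|+k)\cdot\delta .$$
We apply this to the empty set and to the first $k-1$ greedy seeds, and multiply the two estimates. The outcome is that the adaptive optimum is at most $N+\frac12N^{3/2}$, where $N$ is the spread of the greedy solution. The theorem follows because the adaptive optimum is also at most $n$.

### Related Work

**Influence Maximization.** Kempe, Kleinberg, and Tardos [7] used live-edge graphs to show that the spread is submodular, and deduced a guarantee for the greedy algorithm. Golovin and Krause [6] obtained the adaptive counterpart under full-adoption feedback. The independence property behind their result is reproved here as Claim 2. For the weaker *myopic* feedback, the non-adaptive greedy algorithm has been compared with the adaptive optimum in [5, 8], with the help of independent copies of the random edges.

**Adaptivity Gaps.** Building on Asadpour and Nazerzadeh [1], Chen and Peng [3] proved constant bounds for arborescences and one-directional bipartite graphs. The idea of using an entire cascade as a new seed set appears in their Lemma 3.3. D'Angelo et al. [4] handled general graphs by bounding the spread of such a set through its cardinality. We use both ideas, and our Lemma 3 is a relative of Lemmas 3 and 7 of [4] taken together.

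The proof in [4] optimizes over randomized policies with prescribed seeding probabilities, and compares them with a hybrid policy through adaptive submodularity. It also needs a scaling lemma for the non-adaptive optimum and a separate proof that the gap is at most $k$. It concludes by a three-way case distinction and a summation over the optimal solutions for all budgets $1,\dots,k$. Here, a direct count that is valid for every set $S$ replaces the preliminary results, and one multiplication replaces the concluding argument. We also avoid a rounding step: inequality (14) in the arXiv version of [4] treats the non-adaptive optimum, which is an expectation, as an integer.

Recently, de Azevedo and Hennebelle [2] proved an $O(\log n/\log\log n)$ bound, which implies the cube-root bound once $n$ is large enough. They run an auxiliary policy that seeds batches until no node of high influence remains, and they estimate the tail of its stopping time. Our proof of the cube-root bound covers every $n$ and needs no auxiliary policy, threshold, or tail estimate.

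### Organization of the Paper

Section 2 fixes the notation. Section 3 contains the whole proof of the cube-root bound. Section 4 is a supplement, not needed for that proof, which shortens the argument of [2]. Section 5 lists open questions.

## 2 Preliminaries

**Independent Cascade Model.** An *influence graph* $G=(V,E,(p_{uv})_{(u,v)\in E})$ is a directed graph with a probability on each edge. Its *live-edge graph* $L$ keeps each edge $(u,v)$ independently with probability $p_{uv}$. For $S\subseteq V$, let $R(S,L)\supseteq S$ be the set of nodes reachable from $S$ in $L$, and let $\sigma(S):=\mathbb E_L[|R(S,L)|]$ be the *spread* of $S$. Since $R(S,L)=\bigcup_{v\in S}R(\{v\},L)$, the gain $\sigma(S\cup\{v\})-\sigma(S)$ is non-negative and does not increase as $S$ grows. That is, $\sigma$ is monotone and submodular.

**Non-adaptive Influence Maximization.** For a budget $1\le k\le |V|$, we write $OPT_N(G,k)$ for the largest spread of a set of $k$ nodes.

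**Adaptive Influence Maximization.** An *adaptive policy* selects seeds $v_1,v_2,\dots$ in order, and $v_t$ is a function of the *history* $\big((v_i,R(\{v_i\},L))\big)_{i<t}$. It may select a node that has already been reached. We write $OPT_A(G,k)$ for the maximum of $\mathbb E_L[|R(\{v_1,\dots,v_k\},L)|]$ over all policies. A randomized policy is a mixture of deterministic ones, so it does no better.

**Adaptivity gap.** For a class $\mathcal G$ of influence graphs, let
$$AG(\mathcal G):=\sup_{G\in\mathcal G,\ k}\ \frac{OPT_A(G,k)}{OPT_N(G,k)}.$$
Budgets above $|V|$ can be ignored, as both optima then equal $|V|$.

## 3 Adaptivity Gap for General Influence Graphs

This section proves the bound of [4], together with a variant that has a smaller leading constant.

**Theorem 1.** *The class $\mathcal G$ of all influence graphs on at most $n$ nodes satisfies*
$$AG(\mathcal G)\le\lceil n^{1/3}\rceil\qquad\text{and}\qquad AG(\mathcal G)\le 1+(n/4)^{1/3}.$$

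Fix $G\in\mathcal G$ and a budget $k$. For $U\subseteq V$, let $G-U$ and $L-U$ be the graphs obtained by deleting the nodes of $U$. Define
$$\sigma_U(v):=\mathbb E_L[|R(\{v\},L-U)|],\qquad \delta(S):=\max_{v\in V}\big(\sigma(S\cup\{v\})-\sigma(S)\big),$$
where $R(\{v\},L-U):=\emptyset$ if $v\in U$. Thus $\sigma_U(v)$ is a deterministic function of $U$ and $v$, and it does not increase as $U$ grows. We start with a standard fact.

**Claim 2.** *Condition on a history of a policy, and let $W$ be the set of nodes reached so far. The edges of $G-W$ are still live independently with their original probabilities, and a further seed $v$ reaches $\sigma_W(v)$ new nodes in expectation.*

*Proof.* A possible history $((v_i,C_i))_i$ occurs exactly when, for each $i$, node $v_i$ reaches all of $C_i$ inside $C_i$ and no live edge leaves $C_i$. This event involves only edges that start in $W=\bigcup_iC_i$, so it is independent of the edges of $G-W$. As no live edge leaves $W$, the new nodes reached by $v$ are those of $R(\{v\},L-W)$. ∎

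In particular, seeding a fixed set $S$ and then a node $v$ gives
$$\mathbb E_L\big[\sigma_{R(S,L)}(v)\big]=\sigma(S\cup\{v\})-\sigma(S)\le\delta(S).\tag{1}$$
This bound may fail if $v$ is chosen after seeing $R(S,L)$. In the next lemma we therefore draw the cascade of $S$ in a second live-edge graph, which the policy never sees.

**Lemma 3.** *For every $S\subseteq V$,*
$$OPT_A(G,k)\le\sigma(S)+(\sigma(S)-|S|+k)\cdot\delta(S).$$

*Proof.* Let $v_1,\dots,v_k$ be the seeds that an optimal policy selects on $L$, and let $W_t:=R(\{v_1,\dots,v_t\},L)$, with $W_0=\emptyset$. Fix a set $U$ with $S\subseteq U\subseteq V$.

Consider a node of $W_t\setminus W_{t-1}$ that is not in $R(U,L)$. A live path from $v_t$ to this node meets neither $U$ nor $W_{t-1}$, since otherwise the node would be in $R(U,L)$ or in $W_{t-1}$. Hence
$$|W_k|\le|R(U,L)|+\sum_{t=1}^k\big|R(\{v_t\},L-(U\cup W_{t-1}))\big|.$$
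The history of the first $t-1$ seeds determines $v_t$ and $W_{t-1}$. By Claim 2, given this history, the $t$-th summand has expectation $\sigma_{U\cup W_{t-1}}(v_t)\le\sigma_U(v_t)$. Therefore
$$OPT_A(G,k)\le\sigma(U)+\sum_{t=1}^k\mathbb E_L[\sigma_U(v_t)]\le\sigma(S)+(|U|-|S|)\cdot\delta(S)+\sum_{t=1}^k\mathbb E_L[\sigma_U(v_t)],\tag{2}$$
where the second inequality holds by submodularity.

Now average (2) over $U=R(S,L')$, where $L'$ is an independent copy of $L$. The mean of $|U|$ is $\sigma(S)$. Each $v_t$ is independent of $U$, so by (1) each of the $k$ summands has mean at most $\delta(S)$. ∎

Two applications of the lemma give the theorem.

*Proof of Theorem 1.* Starting from $S_0=\emptyset$, obtain $S_t$ from $S_{t-1}$ by adding a new node of largest gain $\delta_t:=\delta(S_{t-1})$. Submodularity gives $\delta_1\ge\dots\ge\delta_k\ge0$. Let $N:=\sigma(S_k)=\delta_1+\dots+\delta_k$ and $A:=OPT_A(G,k)$, so that $N\le OPT_N(G,k)\le A\le n$.

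Lemma 3 with $S=S_0$ gives
$$A\le k\delta_1\le N+(k-1)\delta_1,\tag{3}$$
and with $S=S_{k-1}$, whose spread is $N-\delta_k$, it gives
$$A\le N-\delta_k+(N-\delta_k+1)\,\delta_k\le N+N\delta_k.\tag{4}$$
Subtracting $N$ in (3) and (4) and multiplying, we obtain
$$(A-N)^2\le N\cdot\delta_1\cdot(k-1)\delta_k\le N\cdot\delta_1(N-\delta_1)\le N^3/4,\tag{5}$$
where the second inequality holds since $(k-1)\delta_k\le\delta_2+\dots+\delta_k$.

It suffices to bound $r:=A/N\ge 1$. By (5) we have $4(r-1)^2\le N$, and $rN=A\le n$, so
$$4r(r-1)^2\le n.\tag{6}$$
If $r\ge2$, then $r\le2(r-1)$, and (6) yields $r^3\le n$. Thus $r\le\max\{2,n^{1/3}\}\le\lceil n^{1/3}\rceil$ for $n\ge2$, while $r=1$ for $n=1$. Finally, (6) implies $4(r-1)^3\le n$, which is the second bound. ∎

## 4 Adaptivity Gap for Large Influence Graphs

For large $n$, the bound of de Azevedo and Hennebelle [2] is stronger than Theorem 1, and the notation above gives a short proof of it too. The idea of depleting the graph by repeated batches is theirs. We fix the number of batches in advance, and replace their threshold, stopping time, and tail summation by one moment estimate.

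**Theorem 4.** *For every integer $j\ge1$, the class $\mathcal G$ of all influence graphs on at most $n$ nodes satisfies $AG(\mathcal G)\le j+n^{1/j}$. In particular, $AG(\mathcal G)=O(\log n/\log\log n)$.*

*Proof.* Let $B:=OPT_N(G,k)$. Every induced subgraph of $G$ has a set of at most $k$ nodes whose spread in that subgraph is at most $B$, and to which no node adds more than $B/k$. Indeed, take all its nodes if there are at most $k$. Otherwise take its greedy set $S_k$, for which $\delta(S_k)\le\delta_k\le B/k$.

Let $U_0:=\emptyset$. In round $i=1,\dots,j$, seed such a set of $G-U_{i-1}$, and let $U_i$ be the set of all nodes reached so far. Condition on the rounds before $i$. By Claim 2, and by (1) applied in $G-U_{i-1}$, round $i$ reaches at most $B$ new nodes in expectation, and $\sigma_{U_i}(v)$ has expectation at most $B/k$ for every $v$. For $M:=\max_v\sigma_{U_j}(v)$ we get
$$(\mathbb E[M])^j\le\mathbb E[M^j]\le\sum_{v\in V}\mathbb E\Big[\prod_{i=1}^j\sigma_{U_i}(v)\Big]\le n\,(B/k)^j,$$
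where the first step is Jensen's inequality, the second uses $U_i\subseteq U_j$, and the third removes the factors by conditioning, from the last to the first.

After round $j$, run an optimal policy on the same $L$, showing it only the cascades of its own seeds. The reached set now contains $U_j$, so by Claim 2 each of these $k$ seeds adds at most $M$ nodes in conditional expectation. Hence
$$OPT_A(G,k)\le\mathbb E[|U_j|]+k\cdot\mathbb E[M]\le(j+n^{1/j})\cdot B.$$
For $n\ge3$, the choice $j=\lceil2\ln n/\ln\ln n\rceil$ gives $n^{1/j}\le\sqrt{\ln n}$, and the asymptotic bound follows. ∎

## 5 Future Works

The main question left open is whether the adaptivity gap of general graphs is bounded by a constant. The best lower bound we know of is $(3+\sqrt5)/2\approx2.618$ [2].

A more modest question is suggested by (4). Since $\delta_k\le N/k$, it bounds the gap of an instance by $1+OPT_N(G,k)/k$, regardless of the number of nodes. It would be interesting to know whether the independent copy of Section 3 can be combined with the batches of Section 4 to make this dependence logarithmic.
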